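# THE PRICE OF NONSYMMETRY: RATES OF MAPPING-INDEPENDENT LINEAR METHODS FOR AFFINELY CONSTRAINED CONVEX MINIMIZATION TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The accelerated hybrid steepest descent method (AHSDM) [Slavakis, Yamada and Ono, '17] minimizes a convex loss over the fixed-point set of an affine nonexpansive mapping $T$. Its parameters do not depend on $T$, but the linear part of $T$ must be symmetric. This paper determines the cost of dropping symmetry for *linear methods*, whose coefficients are fixed in advance but may vary with time, and whose memory and access to the loss are unlimited.

Let $\kappa$ be the condition number of the loss, and let $T$ shrink the distance to its fixed-point set by a factor $\rho$. A linear method which converges for every such $T$, whatever $\rho<1$, has worst-case asymptotic rate at least $\rho^{1/\kappa}$ per application of $T$. Even on symmetric mappings its rate is at least $\rho^{\pi/(2\kappa)}$. The $\sqrt\kappa$ acceleration available under symmetry is therefore lost. For smooth strongly convex losses, a constant-step variant of the hybrid steepest descent method matches the first bound, including its leading constant as $\rho\to1$. For merely convex losses, polynomially bounded errors limit the rate to $1/n$, up to logarithms. Finally, if the strong-convexity modulus is unknown, no finite-memory, constant-coefficient method with one gradient per iteration converges for all $T$. The lower bounds hold already for consensus over directed networks.

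***Index Terms*—** Hybrid steepest descent method, nonexpansive mappings, acceleration, lower bounds, directed networks.

## 1. INTRODUCTION

Let $f,g$ be proper, lower semicontinuous, convex functions on $\mathcal X:=\mathbb R^D$, with $\nabla f$ $L$-Lipschitz continuous. The task under study is

$$\min_{x\in\mathcal X}\ f(x)+g(x)\quad\text{subject to}\quad x\in\mathcal A:=\{x\mid Hx=c\}\neq\emptyset, \tag{1}$$

where $\mathcal A$ is accessed only through an affine nonexpansive mapping $Tx=Qx+\pi_0$ with $\operatorname{Fix}T=\mathcal A$.

The hybrid steepest descent method (HSDM) [22] accepts any nonexpansive $T$ without being tuned to it, but needs diminishing step sizes. AHSDM [20, 21], which extends PG-EXTRA [18], has a constant step size that is still independent of $T$. In return it assumes $Q=Q^\top\succeq0$ [21, Assumption 5]. This excludes a single Kaczmarz sweep, and averaging over a directed network. Can a method be fast, untuned to $T$, and free of symmetry at the same time?

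Decentralized optimization offers each pair of these properties. Over undirected networks there are network-independent step sizes [12], and the dependence on the condition number $\kappa$ can be reduced to $\sqrt\kappa$ [19]. For nonsymmetric mixing there are linearly convergent [14, 23] and accelerated [10] methods, whose guarantees require parameters tuned to the network. Tuning can be avoided by letting the number of communication rounds per iteration grow [3], or, under strong convexity, by passivity-based designs without acceleration [11]. One particular saddle-point dynamics is known to fail on digraphs [8]. These works leave open whether a better design could have all three properties.

This paper shows that no method with preassigned coefficients does.

- Theorem 6 bounds from below a product of two errors: the error on well-conditioned mappings, and the error on all mappings. Any method faster than $\rho^{1/\kappa}$ on the former diverges exponentially on some quadratic task in $\mathbb R^4$.
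- Theorem 8 and Corollary 9 show that HSDM with one correction term matches this bound to first order in $1-\rho$. Corollary 10 treats merely convex losses.
- Theorem 12 shows that the convergence theorem of AHSDM [21, Thm. 14] cannot be extended to nonsymmetric mappings by any stationary recursion with one gradient per iteration. This holds even on a three-node network with arbitrarily small asymmetry.

Methods which compute their coefficients from the data, by line searches, conjugate directions or restart tests, are not covered by the lower bounds.

The polynomial view of methods with preassigned coefficients comes from [1, 2]. Closest in spirit is [2], where ignorance of the strong-convexity modulus prevents acceleration. Nonreal spectra prevent it for games [4]. In Theorem 6, by contrast, the modulus is known and the Hessian is symmetric. The obstruction comes from mappings on which the method is only asked not to diverge. The proof uses the Poisson–Jensen inequality in the manner of the "waterbed" results of control theory [6].

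## 2. AFFINE NONEXPANSIVE MAPPINGS AND LINEAR METHODS

Write $V:=\ker H$, $P$ for the metric projection onto $\mathcal A$, and $d(x):=\|x-Px\|$. The conjugate of a function $\varphi$ is $\varphi^*$. For a $\mu$-strongly convex $f$, with $0<\mu<L$, put

$$\kappa:=L/\mu,\qquad \zeta:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

If $T$ is affine, nonexpansive, and fixes every point of $\mathcal A$, then

$$Tx-x\in V^\perp,\qquad\forall x\in\mathcal X. \tag{2}$$

Indeed, $\|Q\|\le1$ and $Qv=v$ imply $Q^\top v=v$. All remaining proofs are collected in Sec. 4.

**Definition 1.** For $\rho\in(0,1)$, the class $\mathfrak T_\rho$ consists of the affine nonexpansive $T$ with $\operatorname{Fix}T=\mathcal A$ and $d(Tx)\le\rho\,d(x)$ for all $x$. The subclass with $Q=Q^\top\succeq0$ is $\mathfrak S_\rho$. Further, $\mathfrak T:=\bigcup_\rho\mathfrak T_\rho$.

**Example 2.** (i) The mappings admitted in [21] are those of $\bigcup_\rho\mathfrak S_\rho$.

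(ii) Every averaged affine mapping with fixed-point set $\mathcal A$ lies in $\mathfrak T$, since it strictly shortens the nonzero vectors of $V^\perp$. This covers any composition of the projections onto hyperplanes whose intersection is $\mathcal A$. The palindromic order of [21, Prop. 6] is not needed.

(iii) In a *network task*, $x=(x^{(1)},\dots,x^{(J)})$, the loss is $\sum_jf_j(x^{(j)})$, $\mathcal A$ is the consensus subspace, and $T$ mixes the blocks by a doubly stochastic matrix $W$. Here $T\in\mathfrak T_\rho$ iff $\|W-\mathbf 1\mathbf 1^\top/J\|\le\rho$.

For the lower bounds it suffices to take $g=0$.

**Definition 3 (Linear method).** A *linear method* generates vectors one at a time, starting from $0$. Each new vector is either a real linear combination of earlier ones, or the image of an earlier one under $T$, $\nabla f$, $\nabla f^*$ or $\operatorname{Prox}_{\lambda f}$. The operations and coefficients are fixed in advance. They may depend on time and on design constants such as $\mu,L,\rho$, but not on the task. The output $x_n$ is a vector in whose computation $T$ is nested at most $n$ times.

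Thus $n$ counts rounds of evaluations of $T$, and all other work is free. HSDM, AHSDM, gradient tracking, momentum, anchoring, Chebyshev preconditioning and scheduled restarts all fit this definition.

**Definition 4.** A *quadratic task* has $g=0$ and $f(x)=\frac12x^\top Ax-b^\top x$, with $\mu I\preceq A\preceq LI$. If $x_*$ is its solution, put $R:=\|x_*\|+\|\nabla f(x_*)\|/L$. For a linear method and a class $\mathfrak C$ of mappings, let

$$e_n(\mathfrak C):=\sup\frac{\|x_n-x_*\|}{R},\qquad \operatorname{rate}(\mathfrak C):=\limsup_{n\to\infty}e_n(\mathfrak C)^{1/n}.$$

The supremum runs over all dimensions, all $\mathcal A$, and all quadratic tasks with $T\in\mathfrak C$ and $R>0$. The method is *safe* if $\limsup_n\|x_n\|^{1/n}\le1$ on every single quadratic task with $T\in\mathfrak T$.

Every method which converges for all $T\in\mathfrak T$ is safe. The benchmark for comparison is the following variant of known estimates (*cf.* [19]). AHSDM is taken in its complete form [20, (13)], which has correction terms not displayed in [21, (6)].

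**Proposition 5.** Let $f$ be $\mu$-strongly convex and $g=0$. Run AHSDM with $\alpha=1/2$ and $\lambda=(\mu L)^{-1/2}$, treating $f$ through its proximal mapping. For every $\rho$ and every $T\in\mathfrak S_\rho$,

$$\|x_n-x_*\|^2=O\Bigl(\bigl(1+\tfrac{1-\rho}{4\sqrt\kappa}\bigr)^{-n}\Bigr).$$

Under symmetry, then, acceleration requires no knowledge of $T$.

## 3. LOWER BOUNDS, ALGORITHM AND RATES

**Theorem 6.** Consider any linear method and any $\rho\in(0,1)$.

(i) Let $(\mathfrak C,c_0)$ be either $(\mathfrak T_\rho,2/\pi)$ or $(\mathfrak S_\rho,1)$. For all $n$ and all $\rho',\omega\in(0,1)$,

$$e_n(\mathfrak C)^{\omega}\,e_n(\mathfrak T_{\rho'})^{1-\omega}\ \ge\ \frac{\zeta^2}{2}\;\rho^{\,c_0n\tan(\pi\omega/2)/\kappa}\;(\rho')^{\,n/\sqrt\kappa}. \tag{3}$$

(ii) If the method is safe, then

$$\operatorname{rate}(\mathfrak T_\rho)\ge\rho^{1/\kappa},\qquad \operatorname{rate}(\mathfrak S_\rho)\ge\rho^{\pi/(2\kappa)}. \tag{4}$$

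Taking $\omega=1/2$ and $\rho'\uparrow1$ in (3) gives

$$e_n(\mathfrak S_\rho)\,e_n(\mathfrak T)\ge\tfrac14\zeta^4\rho^{2n/\kappa}.$$

Any gain beyond $\rho^{2n/\kappa}$ on symmetric mappings is paid for by a reciprocal loss on another mapping.

Partial knowledge is covered too. If $\sup_ne_n(\mathfrak T_{\rho'})<\infty$, then

$$-\log\operatorname{rate}(\mathfrak S_\rho)\le\frac{2\log(1/\rho)}{\kappa}+\frac{2\log(1/\rho')}{\sqrt\kappa}.$$

So the factor $\sqrt\kappa$ is available only at the pace of the worst mapping which the method must tolerate.

The matching method handles composite losses and time-varying mappings.

**Assumption 7.** The function $f$ is $\mu$-strongly convex. There are $x_*\in\mathcal A$ and $y_*\in V^\perp$ with $y_*\in\nabla f(x_*)+\partial g(x_*)$. Each $T_n$ is affine, nonexpansive, and fixes every point of $\mathcal A$.

**Algorithm 1.** Fix $\lambda:=1/L$ and $\sigma\in(0,\mu)$. From any $x_0$, and $y_0:=0$, iterate

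$$x_{n+1/2}:=T_nx_n, \tag{5a}$$

$$y_{n+1}:=y_n+\sigma(x_{n+1/2}-x_n), \tag{5b}$$

$$x_{n+1}:=\operatorname{Prox}_{\lambda g}\bigl(x_{n+1/2}-\lambda[\nabla f(x_{n+1/2})-y_{n+1}]\bigr). \tag{5c}$$

For $\sigma=0$ and $g=0$, (5) would be HSDM with a constant step. The recursion is a relative of [12] with a small dual step. Its analysis uses the dual-ascent estimate of [17] and a conserved quantity, as in [9, 13, 15].

**Theorem 8.** Under Assumption 7, put

$$C^2:=\|x_0-x_*\|^2+\frac{\|y_*+\sigma(x_0-x_*)\|^2}{\sigma(\mu-\sigma)}.$$

(i) One has $\|x_n-x_*\|\le C$ for all $n$, and $\sum_n\|x_{n+1}-T_nx_n\|^2\le2C^2$.

(ii) Suppose that, for some $B$ and $\rho$, all products $T_{n+B-1}\cdots T_n$ lie in $\mathfrak T_\rho$. Then $\sum_nd(x_n)^2<\infty$ and $x_n\to x_*$.

(iii) If $g=0$ and all $T_n\in\mathfrak T_\rho$, then

$$\|x_n-x_*\|^2\le C^2\bigl(1-\tfrac\sigma L(1-\rho^2)\bigr)^n.$$

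With $x_0=0$, $g=0$ and $T_n=T$, Algorithm 1 is a safe linear method which does not use $\rho$. Letting $\sigma\uparrow\mu$ and comparing with (4) gives the following.

**Corollary 9.** The infimum $\varrho$ of $\operatorname{rate}(\mathfrak T_\rho)$ over all safe linear methods satisfies

$$(\rho^2)^{1/\kappa}\ \le\ \varrho^2\ \le\ 1-\frac1\kappa+\frac{\rho^2}{\kappa}.$$

In particular, $-\log\varrho=(1+O(1-\rho))\,(1-\rho)/\kappa$ as $\rho\to1$, uniformly in $\kappa$.

The two bounds are the geometric and arithmetic means of $1$ and $\rho^2$, with the same weights. Without strong convexity, polynomially bounded errors exclude the rate $O(1/n^2)$.

**Corollary 10.** Fix $L$, $\rho$ and $n\ge2$, and let $g=0$.

(i) Suppose that a linear method has $\|x_n-x_*\|\le MR$, with $M\ge2$, for all $T\in\mathfrak T$ and all quadratic $f$ with $0\prec A\preceq LI$. Then on one such task, with $T\in\mathfrak S_\rho$ and $R>0$,

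$$f(Px_n)-f(x_*)\ge\frac{c_1LR^2}{1+n\log(1/\rho)\log M},$$

where $c_1>0$ is an absolute constant.

(ii) There is a linear method, depending on $L,\rho,n$, with the following properties for every convex $f$ with $L$-Lipschitz gradient and a minimizer $x_*$ on $\mathcal A$. For all $T\in\mathfrak T$, $\|x_n-x_*\|\le4nR$. For $T\in\mathfrak T_\rho$,

$$f(Px_n)-f(x_*)=O\Bigl(\frac{LR^2\log n}{(1-\rho)n}\Bigr).$$

Algorithm 1 needs $\mu$, whereas AHSDM converges knowing only $L$. For stationary recursions, described here in state-space form (*cf.* [16]), this difference cannot be removed.

**Definition 11.** A method is *stationary* if, for $g=0$, a linear $T=Q$, and the starting point $0$, it reads

$$x_n=K_3(Q)S_n,\qquad S_{n+1}=K_1(Q)S_n+K_2(Q)\nabla f(x_n),\qquad S_0=0.$$

Here $S_n$ is a list of finitely many vectors, and $K_1,K_2,K_3$ are fixed matrices of real polynomials.

Any finite memory and any fixed number of evaluations of $T$ per iteration are allowed. The methods of [12, 14, 18, 20] have this form when the step size and the doubly stochastic mixing are constant.

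**Theorem 12.** For every stationary method and every $L>0$, there are a linear $T\in\mathfrak T$ on $\mathbb R^4$ and a quadratic $f$ with $0\prec A\preceq LI$ such that $x_n\not\to x_*$.

**Proposition 13.** Theorem 6 and Corollary 10(i) remain true when all tasks are restricted to network tasks. Theorem 12 holds on a three-node ring whose clockwise and counterclockwise weights are positive, with ratio arbitrarily close to $1$.

## 4. PROOFS

### 4.1. A family of tasks

Identify $\mathbb R^4$ with $\mathbb C^2$, with inner product $\operatorname{Re}x^*x'$ and standard basis $\mathbf e_1,\mathbf e_2$. For $|q|<1$ take

$$T=Q:=\operatorname{diag}(1,q),\qquad \mathcal A=\mathbb C\mathbf e_1.$$

Then $T\in\mathfrak T_\rho$ if $|q|\le\rho$, and $T\in\mathfrak S_\rho$ if $q\in[0,\rho]$.

For $h\in[\mu,L]$, let $A$ be a real symmetric $2\times2$ matrix with eigenvalues $\mu,L$ and $A_{11}=h$. Put $b:=h\mathbf e_1$ and $f(x):=\frac12x^*Ax-\operatorname{Re}b^*x$. Then $x_*=\mathbf e_1$ and $1\le R\le2$. For a given linear method define $r_n(q,h):=1-\mathbf e_1^\top x_n$, so that

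$$|r_n|\le\frac{2\|x_n-x_*\|}{R},\qquad f(Px_n)-f(x_*)=\frac h2|r_n|^2. \tag{6}$$

**Lemma 14.** The function $r_n-1$ is a linear combination of the polynomials

$$q^j(1-q)^kh^m,\qquad j+k\le n,\quad 1\le m\le k+2.$$

In particular, the polynomial $r_n$ satisfies $r_n(q,0)=1$.

*Proof.* By induction over the operations, $x_n$ is a finite sum of terms

$$\psi_0(A)Q\psi_1(A)\cdots Q\psi_l(A)\,b,\qquad l\le n,$$

with real functions $\psi_0,\dots,\psi_l$ independent of $(q,h)$. Substitute $Q=qI+(1-q)\mathbf e_1\mathbf e_1^\top$ and expand. Consider a term in which the second summand is chosen $k$ times. Its first coordinate is $h\,q^{l-k}(1-q)^k$ times $k+1$ factors of the form

$$\mathbf e_1^\top\psi(A)\mathbf e_1=\frac{(L-h)\psi(\mu)+(h-\mu)\psi(L)}{L-\mu}.$$

Each of these factors is affine in $h$. ∎

All but two powers of $h$ are thus accompanied by a factor $1-q$. Along a complex curve, a pole of $h$ can therefore be cancelled by making $q=1$ at the same point. Define

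$$h(z):=\frac{\mu-Lz^2}{1-z^2},\qquad z_0:=\kappa^{-1/2},\qquad d\nu(\tau):=\frac{z_0\,d\tau}{\pi(z_0^2+\tau^2)}.$$

Then $h(z_0)=0$, and $h(i\tau)\in[\mu,L]$ for real $\tau$. The probability measure $\nu$ is the Poisson measure of the right half-plane at $z_0$.

**Lemma 15.** Let $s$ be holomorphic on $\operatorname{Re}z>0$, and continuous up to the imaginary axis except at finitely many points. Suppose that $s(1)=0$, and that $\operatorname{Re}(s(z)+\beta z)$ is bounded below for some $\beta\ge0$. Then

$$\int\log\bigl|r_n\bigl(e^{-s(i\tau)},h(i\tau)\bigr)\bigr|\,d\nu(\tau)\ \ge\ 2\log\zeta-n\beta z_0. \tag{7}$$

*Proof.* Put $q:=e^{-s}$ and $U(z):=(1-z)/(1+z)$. In the right half-plane, $h$ has a simple pole at $1$ and is bounded away from that point. Since $q(1)=1$, the functions

$$e^{-\beta z},\quad e^{-\beta z}q,\quad e^{-\beta z}(1-q),\quad e^{-\beta z}(1-q)h,\quad U,\quad Uh$$

are all bounded and holomorphic there. By Lemma 14, so is

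$$F(z):=U(z)^2e^{-n\beta z}r_n(q(z),h(z)).$$

On the imaginary axis $|F|=|r_n|$, while $F(z_0)=\zeta^2e^{-n\beta z_0}$. Every bounded holomorphic function on the half-plane satisfies $\log|F(z_0)|\le\int\log|F(i\tau)|\,d\nu(\tau)$ [7, Ch. II]. This is (7). ∎

### 4.2. Proof of Theorem 6

Put $\gamma:=\log(1/\rho)$, $\gamma':=\log(1/\rho')$ and $\eta:=z_0\tan(\pi\omega/2)$. Then $\nu((-\eta,\eta))=\omega$. We construct $s$ and $\beta$ as in Lemma 15 such that:

- (a) for $|\tau|<\eta$, the mapping with $q=e^{-s(i\tau)}$ lies in $\mathfrak C$;
- (b) for $|\tau|>\eta$, one has $|e^{-s(i\tau)}|=\rho'$;
- (c) $\beta\le\gamma'+c_0\gamma\eta$.

*The class $\mathfrak T_\rho$.* Let

$$a(z):=\frac{\log(z+i\eta)-\log(z-i\eta)}{\pi i}.$$

Its real part lies in $(0,1)$, with boundary value $1$ for $|\tau|<\eta$ and $0$ for $|\tau|>\eta$. Also $a(1)=\frac2\pi\arctan\eta\le\frac2\pi\eta$. Take

$$\beta:=\gamma'+\gamma a(1),\qquad s(z):=\gamma'+\gamma a(z)-\beta z.$$

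The hypotheses of Lemma 15 and (a)–(c) follow directly.

*The class $\mathfrak S_\rho$.* Let $v(z):=\sqrt{z^2+\eta^2}$, with the principal root, and $v_1:=v(1)$. Take

$$\beta:=\frac{\gamma'}{v_1}+\gamma\eta,\qquad s:=\gamma'\Bigl(1-\frac v{v_1}\Bigr)+\gamma\eta\Bigl(\frac{v_1^2}{v}-v\Bigr).$$

Then $s(1)=0$ and (c) holds. Since $\operatorname{Re}v>0$, the function $s+\beta v=\gamma'+\gamma\eta v_1^2/v$ has positive real part. The numbers $v$ and $z$ lie in the same quadrant, so $|v-z|^2\le|v^2-z^2|=\eta^2$. Hence $\operatorname{Re}(s+\beta z)\ge-\beta\eta$.

For $|\tau|>\eta$, $v(i\tau)$ is imaginary, which gives (b). For $|\tau|<\eta$, $v(i\tau)\in(0,\eta]$. There $s$ is real and $s\ge\gamma(v_1^2-\eta^2)=\gamma$, which gives (a).

*Part (i).* In both cases,

$$\beta z_0\le\frac{\gamma'}{\sqrt\kappa}+\frac{c_0\gamma\tan(\pi\omega/2)}{\kappa}. \tag{8}$$

By (6), (a) and (b), the left side of (7) is at most

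$$\omega\log(2e_n(\mathfrak C))+(1-\omega)\log(2e_n(\mathfrak T_{\rho'})).$$

Together with (8), this proves (3).

*Part (ii).* We may assume $\operatorname{rate}(\mathfrak C)<1$. Then $|r_n|\le1$ on $[0,\rho]\times[\mu,L]$ for large $n$. By Bernstein's growth inequality, a polynomial of degree at most $n$ which is bounded by $1$ on $[0,\rho]$ is bounded by $K^n$ on the unit disc, with $K$ depending only on $\rho$. So the integrands of (7), divided by $n$, have a common upper bound for large $n$.

Their upper limit is at most $\log\operatorname{rate}(\mathfrak C)$ for $|\tau|<\eta$. By safety, it is at most $0$ for $|\tau|>\eta$. The reverse Fatou lemma gives

$$\omega\log\operatorname{rate}(\mathfrak C)\ge-\beta z_0.$$

Insert (8), let $\gamma'\downarrow0$, divide by $\omega$, and let $\omega\downarrow0$. The result is $\log\operatorname{rate}(\mathfrak C)\ge-c_0\pi\gamma/(2\kappa)$, which is (4). ∎

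### 4.3. Proof of Theorem 8

Translate so that $x_*=0$. Subtract affine functions from $f$ and $g$ so that both attain their minimum value $0$ at $0$. Recursion (5) then holds with $u_n:=y_n-y_*$ in place of $y_n$. By (2), $u_n\in V^\perp$.

Put $\theta:=\sigma/L$ and $\varphi:=f-\frac\sigma2\|\cdot\|^2$. The conjugate $\varphi^*$ is $(L-\sigma)^{-1}$-strongly convex, and

$$0\le\varphi^*(v)\le\frac{\|v\|^2}{2(\mu-\sigma)},\qquad g^*\ge g^*(0)=0.$$

At step $n$, abbreviate $x:=x_{n+1/2}$, and let $\xi_{n+1}\in\partial g(x_{n+1})$ be the subgradient produced by (5c). Define auxiliary sequences by $v_0:=u_0-\sigma x_0$, $w_0:=0$, and

$$p_n:=\nabla\varphi(x)-v_n,\quad p_n':=\xi_{n+1}-w_n,\quad v_{n+1}:=v_n+\theta p_n,\quad w_{n+1}:=w_n+\theta p'_n.$$

Induction on (5) gives

$$v_n+w_n=u_n-\sigma x_n=u_{n+1}-\sigma x,\qquad x_{n+1}=x-\lambda(p_n+p_n'). \tag{9}$$

Introduce the nonnegative quantities

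$$\begin{aligned}
E_n&:=\tfrac\sigma2\|x_n\|^2+\varphi^*(v_n)+g^*(w_n),\\
a_n&:=\tfrac\sigma2(\|x_n\|^2-\|x\|^2)=\tfrac\sigma2\bigl(d(x_n)^2-d(x)^2\bigr),\\
G_n&:=\varphi(x)+\varphi^*(v_n)-\langle v_n,x\rangle\ \ge\ \frac{\|p_n\|^2}{2(L-\sigma)},\\
G_n'&:=g(x_{n+1})+g^*(w_n)-\langle w_n,x_{n+1}\rangle.
\end{aligned}$$

The second expression for $a_n$ uses (2). Note that $E_0\le\sigma C^2/2$.

Strong convexity of $\varphi^*$ with $(1-\theta)/(L-\sigma)=\lambda$, convexity of $g^*$, and (9) give, respectively,

$$\begin{aligned}
\varphi^*(v_{n+1})-\varphi^*(v_n)&\le\theta\bigl(\langle x,p_n\rangle-G_n-\tfrac\lambda2\|p_n\|^2\bigr),\\
g^*(w_{n+1})-g^*(w_n)&\le\theta\bigl(\langle x_{n+1},p_n'\rangle-G_n'\bigr),\\
\tfrac\sigma2(\|x_{n+1}\|^2-\|x\|^2)&=\theta\bigl(-\langle x,p_n\rangle-\langle x_{n+1},p_n'\rangle+\tfrac\lambda2\|p_n\|^2-\tfrac\lambda2\|p_n'\|^2\bigr).
\end{aligned}$$

Adding these yields

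$$E_{n+1}\le E_n-a_n-\theta\bigl(G_n+G_n'+\tfrac\lambda2\|p_n'\|^2\bigr). \tag{10}$$

The definitions and (9) also give the identity

$$E_n=a_n+G_n+G_n'+\langle u_{n+1},x\rangle+\langle w_n,x_{n+1}-x\rangle-f(x)-g(x_{n+1}). \tag{11}$$

*Part (i).* By (10), $\frac\sigma2\|x_n\|^2\le E_n\le E_0$. By (9),

$$\|x_{n+1}-x\|^2\le4\lambda\bigl(G_n+\tfrac\lambda2\|p_n'\|^2\bigr).$$

By (10), the sum of the right sides is at most $4E_0/\sigma\le2C^2$.

*Part (ii).* Nonexpansiveness gives

$$d(x_{n+B})\le\rho\,d(x_n)+\sum_{k=n}^{n+B-1}\|x_{k+1}-T_kx_k\|.$$

By (i), $(d(x_n))_n$ is therefore square summable. So is $\delta_n:=d(x_{n+1/2})+\|x_{n+1}-x_{n+1/2}\|$.

By (10), $(p_n)_n$ and $(p_n')_n$ are square summable. Hence $v_n$, $w_n$ and $u_{n+1}$ are $O(\sqrt n)$. Since $u_{n+1}\in V^\perp$, (11) gives

$$E_n\le a_n+G_n+G'_n+O(\sqrt n\,\delta_n).$$

The first three terms tend to $0$, and $\liminf_n\sqrt n\,\delta_n=0$. As $E_n$ is nonincreasing, $E_n\to0$. (This last device is that of [5].)

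*Part (iii).* Now $w_n=0$ and $G_n'=0$. Put $r:=d(x)$ and $\varepsilon:=\rho^{-2}-1$, so that $a_n\ge\sigma\varepsilon r^2/2$. We have $u_{n+1}=\nabla f(x)-p_n\in V^\perp$ and $f(x)\ge\|\nabla f(x)\|^2/(2L)$. Consequently,

$$\langle u_{n+1},x\rangle-f(x)\le\frac L2r^2+\|p_n\|r\le\frac{L+\varepsilon(L-\sigma)}2r^2+\frac{G_n}\varepsilon.$$

Substitute this into (11), and use the bound on $r^2$ and then (10):

$$E_n\le\Bigl(1+\frac1\varepsilon\Bigr)\Bigl(\frac{a_n}\theta+G_n\Bigr)\le\frac{E_n-E_{n+1}}{\theta(1-\rho^2)}.$$

Thus $E_{n+1}\le(1-\theta(1-\rho^2))E_n$. ∎

### 4.4. Proof of Corollary 10

*Part (i).* With $\gamma=\log(1/\rho)$, choose

$$1-\omega:=\frac1{2\log(2M)},\qquad \kappa:=9+4n\gamma\log(2M),\qquad\mu:=L/\kappa.$$

Then $\omega\ge\frac12$, $\zeta\ge\frac12$ and $\tan(\pi\omega/2)\le2\log(2M)$.

Let $m$ be the maximum of $|r_n|$ on $[0,\rho]\times[\mu,L]$. By (6), $|r_n|\le2M$ for $|q|<1$ and $h\in[\mu,L]$. Apply (7) and (8) to the curve constructed for $\mathfrak S_\rho$, and let $\gamma'\downarrow0$:

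$$\omega\log m+\tfrac12\ge-\log4-\tfrac12.$$

Thus $m\ge(4e)^{-2}$. By (6), some task has $f(Px_n)-f(x_*)\ge Lm^2/(2\kappa)$, with $R\le2$.

*Part (ii).* Put

$$\sigma:=L\min\Bigl\{1,\frac{9\log n}{(1-\rho^2)n}\Bigr\}\ \ge\ \frac Ln.$$

Run Algorithm 1 from $0$, with this $\sigma$, on $f+\sigma\|\cdot\|^2$. This loss has modulus $2\sigma$ and a $3L$-Lipschitz gradient. Its minimizer $\bar x$ on $\mathcal A$ satisfies $\|\bar x\|\le\|x_*\|$, so $\|\nabla f(\bar x)\|\le2LR$. Hence $C^2\le10(LR/\sigma)^2\le10n^2R^2$.

The optimality conditions for $\bar x$ and $x_*$, with monotonicity of $\nabla f$, give $\langle\bar x,\bar x-x_*\rangle\le0$. So $\|\bar x-x_*\|\le\|x_*\|\le R$. Theorem 8(i) now yields $\|x_n-x_*\|\le(\sqrt{10}\,n+1)R\le4nR$.

Moreover,

$$f(Px_n)-f(x_*)\le\sigma R^2+\tfrac{3L}2\|x_n-\bar x\|^2.$$

If $\sigma<L$, Theorem 8(iii) bounds the last squared norm by $C^2n^{-3}\le10R^2/n$. If $\sigma=L$, it is at most $10R^2$. Both cases give the claim. ∎

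### 4.5. Proof of Theorem 12

By scaling, take $L=1$. Fix $\vartheta\in(0,\frac12)$. Consider $Q=\operatorname{diag}(1,q)$ on $\mathbb C^2$, where $\ell:=1-q$ ranges over

$$\Sigma:=\{\ell\mid 0<|\ell|<\vartheta,\ |\arg\ell|<\vartheta\}.$$

These mappings lie in $\mathfrak T$. Let $\nabla f(x)=Ax-b$, with $A$ Hermitian and $0\prec A\preceq I$. Suppose that $x_n\to x_*$ on all these tasks.

Define the real rational function

$$\Gamma(t,q):=-tK_3(q)(I-tK_1(q))^{-1}K_2(q)=\frac{N(t,q)}{\Delta(t,q)},\qquad \Delta:=\det(I-tK_1(q)).$$

The series $Y(t):=\sum_nt^n\nabla f(x_n)$ converges for $|t|<1$. By Definition 11, $\sum_nt^nx_n=-\Gamma(t,Q)Y(t)$ near $t=0$. Hence

$$(I+A\Gamma(t,Q))\,Y(t)=-\frac b{1-t}. \tag{12}$$

By analytic continuation, (12) holds whenever $|t|<1$ and $\Delta(t,1)\Delta(t,q)\ne0$. Call such pairs $(t,q)$ *regular*. Since $b$ is arbitrary, $I+A\Gamma(t,Q)$ is invertible at every regular pair.

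*Step 1: at a regular pair, the segment from $\Gamma(t,1)$ to $\Gamma(t,q)$ misses $(-\infty,-1)$.* Otherwise there is a unit vector $y$ such that $w:=-\Gamma(t,Q)y$ satisfies $y^*w=:\chi>1$. The matrix

$$A:=\frac{yy^*}{\chi}+\Bigl(1-\frac1\chi\Bigr)\Bigl(I-\frac{ww^*}{\|w\|^2}\Bigr)$$

then satisfies $0\prec A\preceq I$ and $Aw=y$. So $(I+A\Gamma(t,Q))y=0$, a contradiction.

*Step 2: behavior near $(1,1)$.* Take $A=I$ in (12). For $b=\mathbf e_1$ the gradients tend to $0$, and for $b=\mathbf e_2$ they tend to $-\mathbf e_2$. Abel's theorem gives, as $t\uparrow1$,

$$|\Gamma(t,1)|\to\infty,\qquad\Gamma(t,q)\to0\quad(\ell\in\Sigma). \tag{13}$$

With $s:=1-t$, it follows that $\Gamma(t,1)\sim\alpha_0s^{-m}$, for a real $\alpha_0\ne0$ and an integer $m\ge1$.

Expand $N$ and $\Delta$ in powers of $s$ and $\ell$. For $p\ge0$, give $s$ weight $1$ and $\ell$ weight $p$. Let $\Lambda(p)$ be the least weight of a monomial of $N$, minus the least weight of a monomial of $\Delta$. This function is continuous and piecewise affine.

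For all but finitely many $\ell$, $\Lambda(0)$ is the order of vanishing of $\Gamma$ at $s=0$. So $\Lambda(0)\ge1$ by (13). Neither $N$ nor $\Delta$ vanishes identically on $\ell=0$, so $\Lambda(p)=-m$ for large $p$. Hence $\Lambda$ has a largest zero $p_0>0$.

Just to the right of $p_0$, each least weight is attained by a single monomial. There $\Lambda(p)=j-kp<0$, with integers $j,k$ satisfying $j=kp_0$. Thus $j,k\ge1$. Fix such a $p$. For $|s|=\epsilon$, $|\ell|=\epsilon^p$ and $\epsilon\downarrow0$, both denominators are nonzero, and

$$\Gamma(t,1)\sim\alpha_0s^{-m},\qquad\Gamma(t,q)\sim\alpha_1s^j\ell^{-k},$$

with a real $\alpha_1\neq0$. Both moduli tend to infinity.

*Step 3: contradiction.* Taking $s,\ell>0$ in Step 1 forces $\alpha_0,\alpha_1>0$. Now choose a small $\psi\in(0,\vartheta)$, and put

$$\phi:=\frac{\pi-\psi/2}{j+m}<\frac\pi2,\qquad s:=\epsilon e^{i\phi},\qquad\ell:=\epsilon^pe^{-i\psi}.$$

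For small $\epsilon$ the pair is regular. The arguments of $\Gamma(t,1)$ and $\Gamma(t,q)$ tend to $-m\phi\in(-\pi,0)$ and $j\phi+k\psi\in(0,\pi)$. Their difference is $\pi+(k-\frac12)\psi>\pi$.

The two points thus lie on opposite sides of the negative real axis, in a fixed cone of aperture less than $\pi$ which contains that axis. Since both moduli tend to infinity, the segment joining them crosses the axis at a point tending to $-\infty$. This contradicts Step 1. ∎

### 4.6. Proof of Proposition 13

Take any of the above tasks on $\mathbb C^2$. For $J\ge3$, put $\varpi:=e^{2\pi i/J}$ and $D_j:=\operatorname{diag}(1,\varpi^j)$. Give node $j$ the loss $f\circ D_j^{-1}$, and mix by

$$(Wx)^{(j)}:=\sum_kw_kx^{(j+k)},$$

with convex weights $w_k$ and indices modulo $J$.

The map $x\mapsto(D_jx)_j$ multiplies norms by $\sqrt J$ and intertwines the gradients of the two tasks. It therefore intertwines their proximal mappings and inverse gradients as well. It also intertwines $Q$ with $W$, provided that $q=\sum_kw_k\varpi^k$. Since $\sum_j\varpi^j=0$, it intertwines the projections onto the constraint sets and sends solution to solution. A linear or stationary method therefore has the same relative errors on both tasks.

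It remains to realize the values of $q$. Let $\Pi$ denote exact averaging.

- For $q\in[0,\rho]$, take $W=qI+(1-q)\Pi\in\mathfrak S_\rho$.
- For $|q|<\rho$ and large $J$, the number $q/\rho$ is a convex combination of $J$th roots of unity. If $W'$ has those weights, then $W=\rho W'+(1-\rho)\Pi\in\mathfrak T_\rho$ realizes $q$.

Apply Secs. 4.2 and 4.4 with slightly smaller radii where needed, and pass to the limit.

For Theorem 12 take $J=3$. Then

$$\ell=\tfrac32(w_1+w_2)-i\tfrac{\sqrt3}2(w_1-w_2).$$

Every $\ell\in\Sigma$ arises from positive weights, and $w_1/w_2\to1$ as $\vartheta\to0$. ∎

### 4.7. Proof of Proposition 5

Translate so that $x_*=0$, and put $Z:=(I-Q)/2$. Then $0\preceq Z\preceq I/2$, and its pseudoinverse satisfies $\|Z^\dagger\|\le2/(1-\rho)$. With $p_n:=\lambda[\nabla f(x_n)-\nabla f(0)]$, recursion [20, (13)] is equivalent to

$$(I-Z)(x_{n+1}-x_n)+w_{n+1}+p_{n+1}=0,\qquad w_{n+1}=w_n+Zx_{n+1},$$

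where $w_0:=\lambda\nabla f(0)\in V^\perp=\operatorname{ran}Z$. Put

$$E_n:=\langle x_n,(I-Z)x_n\rangle+\langle w_n,Z^\dagger w_n\rangle,\qquad \delta_n:=\langle x_{n+1}-x_n,(I-Z)(x_{n+1}-x_n)\rangle.$$

Take the inner product of the first equation with $2x_{n+1}$. Strong monotonicity and cocoercivity of $\nabla f$ then give

$$E_n-E_{n+1}\ge\delta_n+\kappa^{-1/2}\bigl(\|x_{n+1}\|^2+\|p_{n+1}\|^2\bigr).$$

The same equation gives $\|w_{n+1}\|^2\le2\delta_n+2\|p_{n+1}\|^2$. Hence

$$E_{n+1}\le\frac{4\sqrt\kappa}{1-\rho}(E_n-E_{n+1}).$$

Since $\|x_n\|^2\le2E_n$, the claim follows. ∎

## 5. REFERENCES

[1] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," *J. Machine Learning Research*, vol. 17, 2016.

[2] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," in *Proc. ICML*, 2016.

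[3] N. S. Aybat and E. Yazdandoost Hamedani, "A distributed ADMM-like method for resource sharing over time-varying networks," arXiv:1611.07393.

[4] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," in *Proc. AISTATS*, 2020.

[5] J. P. Boyle and R. L. Dykstra, "A method for finding projections onto the intersection of convex sets in Hilbert spaces," in *Advances in Order Restricted Statistical Inference*. Springer, 1986.

[6] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Automatic Control*, vol. 30, 1985.

[7] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[8] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Automatic Control*, vol. 59, 2014.

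[9] H. Hendrikx, F. Bach, and L. Massoulié, "Dual-free stochastic decentralized optimization with variance reduction," in *Proc. NeurIPS*, 2020.

[10] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," in *Proc. NeurIPS*, 2021.

[11] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," *IEEE Trans. Automatic Control*, vol. 66, 2021.

[12] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," arXiv:1704.07807.

[13] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[14] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

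[15] C. H. J. Pang, "Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting," *SIAM J. Optim.*, vol. 29, 2019.

[16] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," *IEEE Trans. Control of Network Systems*, vol. 7, 2020.

[17] S. Shalev-Shwartz and T. Zhang, "Stochastic dual coordinate ascent methods for regularized loss minimization," *J. Machine Learning Research*, vol. 14, 2013.

[18] W. Shi, Q. Ling, G. Wu, and W. Yin, "A proximal gradient algorithm for decentralized composite optimization," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[19] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[20] K. Slavakis and I. Yamada, "Fejér-monotone hybrid steepest descent method for affinely constrained and composite convex minimization tasks," arXiv:1608.02500.

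[21] K. Slavakis, I. Yamada, and S. Ono, "Accelerating the hybrid steepest descent method for affinely constrained convex composite minimization tasks," in *Proc. ICASSP*, 2017.

[22] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms for Feasibility and Optimization and their Applications*. Elsevier, 2001, pp. 473–504.

[23] J. Zeng, T. He, and M. Wang, "A fast proximal gradient algorithm for decentralized composite optimization over directed networks," arXiv:1609.03784.
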